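# Bayesian Prediction of Many Copies of a Mixed State under Relative-Entropy Loss: Triangular Instruments and Exact Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state of dimension $d$, possibly mixed, is drawn from an arbitrary unitarily invariant prior. After a collective measurement on $n$ copies, a joint state is assigned to $m$ further copies and scored by quantum relative entropy. We prove that Keyl's highest-weight POVM is exactly Bayes optimal among all measurements once $m$ exceeds a finite threshold. The threshold is polynomial in $n$, $d$ and $1/\varepsilon$ for priors whose support stays $\varepsilon$ away from the singular states and the maximally mixed state. For qubits and for pure states, optimality holds for every $m\ge1$. We deduce minimax optimality. We also show, for all $d$, all $n$ and all invariant priors, that the same POVM attains the accessible information of the observed copies. The proof rests on an instrument with triangular Kraus operators, which increases the mean one-particle purity of every non-coherent vector.

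## I. Introduction

A source is usually calibrated on a few of its outputs and then used many times. The calibration should therefore be judged by how well it describes the whole unmeasured batch. The best description is not a product state, because all members of the batch share the uncertainty left by the measurement. For a noisy source, this uncertainty concerns both the spectrum and the eigenbasis.

We ask which calibration measurement is best. A density matrix $\rho$ on $\mathbb C^d$ is drawn from a unitarily invariant prior $\nu$. A POVM is applied to $\rho^{\otimes n}$, and its outcome is used to predict $\rho^{\otimes m}$ under relative-entropy loss.

For a fixed observation the answer is known. Aitchison [3] identified the posterior predictive density as the classical Bayes rule, and Tanaka and Komaki [4] proved the quantum counterpart. Hayashi, Dasgupta and Warsi [1] optimized the measurement for the Haar prior on pure states and $m=1$. They proved that the highest-weight POVM is Bayes optimal and minimax, and they named mixed states and several future copies as extensions beyond their argument. Their sequel [2] treats a fixed product measurement in the same model.

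The mixed-state form of the highest-weight POVM is due to Keyl [5]. For qubits with isotropic priors it is optimal for fidelity [6], [7], and Tarrach and Vidal [8] treated information gain. A second line of work concerns entropy minimization by coherent states. Lieb and Solovej [9] proved an output majorization theorem for symmetric representations. Reuvers [10] proved one for channels that add or remove a single box of a Young diagram. He also showed that majorization fails for general Cartan channels, so it cannot be taken for granted beyond symmetric representations. As reported in [10, Sec. 1], Zhang has proved the Wehrl entropy bound for all compact connected semisimple groups. That bound concerns likelihoods given by rank-one coherent projections, whereas mixed states produce likelihood operators of higher rank.

Our main result, Theorem 12, states that Keyl's POVM attains the minimum Bayes risk over all POVMs in each of the following cases:

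1. any $d$, any $n$, any invariant prior, and all $m\ge m_0(d,n,\nu)$;
2. any invariant prior on the set $\Theta_\varepsilon$ below, and all $m\ge C(nd^2/\varepsilon)^{42}$, with $C$ an absolute constant;
3. any invariant qubit prior, or the Haar prior on pure states in any dimension, and all $n,m\ge1$.

Here $p_1\ge\dots\ge p_d$ are the eigenvalues of $\rho$, and
$$\Theta_\varepsilon:=\{\rho:\ p_d\ge\varepsilon,\ p_1-p_d\ge\varepsilon\}.$$
All three statements are equalities at finite $n$ and $m$. The first covers the Hilbert–Schmidt prior, the Bures prior and every fixed spectrum. The third contains the main theorem of [1] and is derived from [9]. Theorem 10 determines the accessible information for every invariant prior, with no threshold. To our knowledge, cases 1 and 2, the mixed-qubit part of case 3, and Theorem 10 for mixed states with $d\ge3$ are new. For mixed states with $d\ge3$ we make no claim below the threshold.

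The main new step is Lemma 5, a strict monotonicity of one-particle purity under an instrument built from the Cholesky factor of $\rho$. This purity, its maximization by coherent states, and operations with Kraus operators in a complexified group appear in the work of Barnum, Knill, Ortiz and Viola [11]. The lemma is an analogue of Nielsen's majorization criterion [12]. We combine it with a second variation summed over symmetry directions, a device familiar from [13], [14]. Deriving Schur convexity from the Harish-Chandra integral follows Sra [15].

Section II sets up the decision problem. Section III develops the covariance tools and the triangular instrument. Section IV proves the outcome-wise bounds and the global theorems. Section V discusses their scope.

## II. Bayesian Prediction of Several Copies

### A. Observed copies and future copies

Let $d\ge2$ and $n,m\ge1$, and let $\nu$ be a probability measure on density matrices that is invariant under $\rho\mapsto U\rho U^\dagger$. A procedure consists of a POVM $M$ on $(\mathbb C^d)^{\otimes n}$, with outcome $X$, and a measurable assignment of a state $\sigma(X)$ on $(\mathbb C^d)^{\otimes m}$. Its Bayes risk is
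$$R_m(M,\sigma):=\mathbb E\,D(\rho^{\otimes m}\Vert\sigma(X)),$$
and $R_m(M):=\inf_\sigma R_m(M,\sigma)$. Logarithms are natural, $S$ is the von Neumann entropy, and $dU$ is the Haar probability measure.

We write $x\prec y$ when $y$ majorizes $x$. We often use Abel summation in the following form: if the partial sums of $y-x$ are nonnegative and the total is zero, then $\langle y-x,z\rangle\ge0$ for every nonincreasing vector $z$.

### B. Posterior predictive state and posterior entropy

**Lemma 1 (Fixed measurement [4]).** The optimal rule is $\mu_M(x):=\mathbb E[\rho^{\otimes m}\mid X=x]$, and
$$R_m(M)=\mathbb E\,S(\mu_M(X))-m\int S(\rho)\,d\nu.$$

*Proof.* The posterior expected loss of $\sigma$ equals $S(\mu_M(x))-m\,\mathbb E[S(\rho)\mid x]+D(\mu_M(x)\Vert\sigma)$. The last term is nonnegative and vanishes at $\sigma=\mu_M(x)$. ∎

## III. Covariance Tools for Mixed-State Prediction

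### A. Schur–Weyl notation and arbitrary effects

Schur–Weyl duality gives, for every $d\times d$ matrix $A$,
$$(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes\mathbb C^{f_\lambda},\qquad A^{\otimes n}=\bigoplus_\lambda\pi_\lambda(A)\otimes I.$$
The sum runs over partitions of $n$ with at most $d$ rows. Put $D_\lambda:=\dim V_\lambda$ and $s_\lambda(\rho):=\operatorname{Tr}\pi_\lambda(\rho)$. Every weight $\kappa$ of $V_\lambda$ is an integer vector with $\kappa\prec\lambda$. The weight space of $\lambda$ is spanned by a unit vector $v$. Vectors of the form $\pi_\lambda(U)v$ are called *coherent*. Keyl's POVM is
$$K(\lambda,dU):=D_\lambda\,\pi_\lambda(U)vv^\dagger\pi_\lambda(U)^\dagger\otimes I\;dU.$$
Its likelihood is $f_\lambda D_\lambda\Delta_\lambda(U^\dagger\rho U)$, where
$$\Delta_\lambda(\rho):=\langle v|\pi_\lambda(\rho)|v\rangle=\prod_{k=1}^d(\det\rho_{[k]})^{\lambda_k-\lambda_{k+1}}.$$
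Here $\rho_{[k]}$ is the leading $k\times k$ block and $\lambda_{d+1}=0$.

The label $\lambda$ has prior probability $w_\lambda:=f_\lambda\int s_\lambda\,d\nu$. We discard labels with $w_\lambda=0$ and usually suppress $\lambda$ in the following notation. In it, $\omega$ is a state on $V_\lambda$, and a unit vector stands for its projection.

| Symbol | Definition | Meaning |
|---|---|---|
| $\alpha=\alpha^\lambda$ | $s_\lambda\nu/\int s_\lambda\,d\nu$ | posterior given $\lambda$ |
| $\tau(\rho)$ | $D_\lambda\pi_\lambda(\rho)/s_\lambda(\rho)$ | likelihood operator |
| $q_\omega(\rho)$ | $\operatorname{Tr}\omega\tau(\rho)$ | likelihood of the effect $\omega$ |
| $\alpha_\omega$ | $q_\omega\alpha$ | posterior given $\omega$ |
| $\mu_\omega$ | $\int\rho^{\otimes m}\,d\alpha_\omega$ | predictive state |
| $F(\omega)$ | $\int q_\omega\log q_\omega\,d\alpha$ | information gain $D(\alpha_\omega\Vert\alpha)$ |

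We have $0\le\tau\le D_\lambda I$, and Schur's lemma gives $\int\tau(U\rho U^\dagger)\,dU=I$. On each unitary orbit, $q_\omega$ is real analytic with mean one, so it is positive $\alpha$-almost everywhere. Both $F(\omega)$ and $S(\mu_\omega)$ are unchanged when $\omega$ is rotated by $\pi_\lambda(U)$.

**Lemma 2 (Reduction of arbitrary effects).** For every POVM $M$ there is a random pair $(\lambda,\psi)$, with $\lambda$ distributed according to $(w_\lambda)$ and $\psi\in V_\lambda$ a unit vector, such that the risk and the mutual information satisfy
$$R_m(M)\ge\mathbb E\,S(\mu_\psi)-m\int S\,d\nu,\qquad I(\rho;X)\le\sum_\lambda w_\lambda D(\alpha^\lambda\Vert\nu)+\mathbb E\,F(\psi).$$
For $M=K$, both are equalities and $\psi$ is coherent.

*Proof.* Let $E_x$ be the density of $M$ with respect to the scalar measure $\operatorname{Tr}M$. Let $E_{x,\lambda}$ be the partial trace over $\mathbb C^{f_\lambda}$ of its $\lambda$-th diagonal block. Choose measurable spectral decompositions $E_{x,\lambda}=\sum_j a_{x\lambda j}\psi_{x\lambda j}\psi_{x\lambda j}^\dagger$. Then
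$$\operatorname{Tr}E_x\rho^{\otimes n}=\sum_{\lambda,j}a_{x\lambda j}\langle\psi_{x\lambda j}|\pi_\lambda(\rho)|\psi_{x\lambda j}\rangle.$$
The summands are the likelihoods of a refined outcome $(X,\lambda,j)$, whose posterior is $\alpha_\psi$ with $\psi=\psi_{X\lambda j}$. Since $E_{x,\lambda}$ integrates to $f_\lambda I$, the label has law $(w_\lambda)$.

Refinement cannot increase the risk or decrease the information. Moreover, $D(\alpha_\psi\Vert\nu)=F(\psi)+D(\alpha\Vert\nu)$, because $d\alpha/d\nu$ is constant on orbits. For $K$ the refinement is trivial. ∎

A block with $D_\lambda=1$ leaves nothing to optimize. Until Section IV-C we fix $\lambda$ with $D_\lambda>1$ and write $\pi=\pi_\lambda$.

### B. The one-particle purity deficit

For a matrix $A$, put $\hat A:=\frac{d}{dt}\pi(e^{tA})|_{t=0}$. For a unit vector $\psi$, define a Hermitian $d\times d$ matrix $N_\psi$ and a number $\delta(\psi)$ by
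$$\operatorname{Tr}N_\psi A=\langle\psi|\hat A|\psi\rangle,\qquad\delta(\psi):=|\lambda|^2-\operatorname{Tr}N_\psi^2,$$
where $|\cdot|$ is the Euclidean norm. Thus $N_\psi/n$ is the average one-particle marginal.

Let $(X_a)$ be an orthonormal basis of the Hermitian matrices, and set
$$\Omega:=\sum_a\hat X_a\otimes\hat X_a,\qquad\eta_a:=\bigl(\hat X_a-\langle\psi|\hat X_a|\psi\rangle\bigr)\psi.$$
The operator $\Omega$ is the restriction of a sum of $n^2$ transpositions of tensor factors. Hence $\Vert\Omega\Vert\le n^2$, and $\Omega$ commutes with $\pi(A)\otimes\pi(A)$ for every $A$.

**Lemma 3 (Bounds by the deficit).** The deficit vanishes on coherent vectors. For every unit vector $\psi$,
$$1-\max_U|\langle\pi(U)v|\psi\rangle|^2\le\delta(\psi),\tag{1}$$
$$0\le\sum_{a,b}\langle\eta_a|\eta_b\rangle^2\le2n^2\delta(\psi).\tag{2}$$

*Proof.* The first claim follows from $N_v=\operatorname{diag}\lambda$.

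Rotate $\psi$ so that $N_\psi=\operatorname{diag}z$ with $z$ nonincreasing. If $\psi_\kappa$ are the weight components of $\psi$, then $z=\sum_\kappa\Vert\psi_\kappa\Vert^2\kappa\prec\lambda$. So $\langle\lambda-z,z\rangle\ge0$, and
$$\delta(\psi)\ge\langle\lambda-z,\lambda\rangle=\sum_\kappa\Vert\psi_\kappa\Vert^2\langle\lambda-\kappa,\lambda\rangle.$$
For $\kappa\ne\lambda$ we have $2\langle\lambda-\kappa,\lambda\rangle=|\lambda|^2-|\kappa|^2+|\lambda-\kappa|^2\ge2$. This proves (1).

On a component $V_{\lambda'}$ of $V_\lambda\otimes V_\lambda$, the operator $\Omega$ equals $\frac12\mathrm{cas}(\lambda')-\mathrm{cas}(\lambda)$, where $\mathrm{cas}(\lambda)=\sum_i\lambda_i(\lambda_i+d+1-2i)$ is the Casimir eigenvalue. Since $\lambda'\prec2\lambda$, this is at most $|\lambda|^2$. Hence $T:=|\lambda|^2I-\Omega$ satisfies $0\le T\le2n^2I$, and its expectation in $\psi\otimes\psi$ is $\delta(\psi)$. With $P:=I-\psi\psi^\dagger$,
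$$\sum_a\eta_a\otimes\eta_a=-(P\otimes P)T(\psi\otimes\psi).$$
Taking squared norms and using $T^2\le2n^2T$ gives (2). ∎

### C. A triangular instrument and its gap

For $\alpha$-almost every $\rho$, the leading minors of order at most $r:=\operatorname{rank}\rho$ are positive. Then $\rho=b^\dagger b$ for a unique upper triangular matrix $b=b(\rho)$ whose first $r$ diagonal entries are positive and whose remaining rows vanish. Define
$$B(\rho):=\bigl(D_\lambda/s_\lambda(\rho)\bigr)^{1/2}\pi(b),\qquad\psi_\rho:=B(\rho)\psi/\Vert B(\rho)\psi\Vert.$$
Since $B^\dagger B=\tau$, these are the Kraus operators of an instrument on $V_\lambda$. On input $\psi$, its outcome $\rho$ has law $\alpha_\psi$ and its output is $\psi_\rho$.

For a weight $\kappa$ of $V_\lambda$, set
$$\theta_\kappa(\rho):=\frac{D_\lambda}{s_\lambda(\rho)}\int\prod_ab_{aa}(U\rho U^\dagger)^{2\kappa_a}\,dU,\qquad g(\rho):=1-\max_{\kappa\ne\lambda}\theta_\kappa(\rho),$$
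with $0^0=1$. Because $\pi(b)v=\prod_ab_{aa}^{\lambda_a}v$, we have $\theta_\lambda=1$. Also $g(I/d)=0$.

We use the Gelfand–Naimark and Harish-Chandra formula for spherical functions of $GL_r(\mathbb C)$ [16, Ch. IV]. Identify vectors with diagonal matrices. For $y\in\mathbb R^r$, put
$$\zeta:=(r-1,\dots,1,0),\qquad\mathcal J(x):=\int_{U(r)}e^{\operatorname{Tr}xUyU^\dagger}\,dU.$$
The formula states that, for all $\kappa\in\mathbb R^r$,
$$\int_{U(r)}\prod_ab_{aa}(Ue^yU^\dagger)^{2\kappa_a}\,dU=\mathcal J(\kappa+\zeta)/\mathcal J(\zeta).\tag{3}$$

**Lemma 4 (Positivity of the gap).** If $s_\lambda(\rho)>0$ and $\rho\ne I/d$, then $g(\rho)>0$. If $\rho\in\Theta_\varepsilon$, then $g(\rho)\ge c_0\varepsilon^{10}n^{-8}d^{-18}$ for an absolute constant $c_0>0$.

*Proof.* Let $r$ be the rank of $\rho$, so that $\lambda$ has at most $r$ rows. If $\kappa_a>0$ for some $a>r$, then $\theta_\kappa=0$. Otherwise, regard $\kappa$ and $\lambda$ as vectors in $\mathbb Z^r$ and take $y=(\log p_1,\dots,\log p_r)$. We claim that, up to a factor independent of $\kappa$,
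$$\theta_\kappa\propto\mathcal J(x)\prod_{a=1}^r\prod_{j=1}^{d-r}(x_a+j)^{-1}\quad\text{at }x=\kappa+\zeta.\tag{4}$$

The leading $r\times r$ block of $U\rho U^\dagger$ is distributed as $Ge^yG^\dagger$, where $G$ is the corner of a Haar unitary. By right invariance, $G=TV$ with $T$ lower triangular with positive diagonal, and $V$ an independent Haar element of $U(r)$. Thus $b_{aa}=T_{aa}\,b_{aa}(Ve^yV^\dagger)$, and the second factor is handled by (3).

To find the moments of $T$, apply Gram–Schmidt to the rows of an $r\times d$ standard complex Gaussian matrix. Its first $r$ columns then take the form $LG=LTV$, with $L$ lower triangular and independent of $G$. The $L_{aa}^2$ are independent gamma variables of shapes $d-a+1$. Likewise, the $(L_{aa}T_{aa})^2$ are independent gamma variables of shapes $r-a+1$. In rising factorials,
$$\mathbb E\prod_aT_{aa}^{2\kappa_a}=\prod_a\frac{(r-a+1)_{\kappa_a}}{(d-a+1)_{\kappa_a}},$$
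which proves (4).

The right side of (4) is symmetric and log-convex in $x\ge0$. It is strictly log-convex on each hyperplane of constant sum. For $r<d$, strictness comes from the product. For $r=d$, the second derivative of $\log\mathcal J$ in a traceless direction $\xi\ne0$ is the variance of $\operatorname{Tr}\xi UyU^\dagger$ under a positive density. This function is nonconstant, since it has Haar mean zero and
$$\int(\operatorname{Tr}\xi UyU^\dagger)^2\,dU=\frac{|\xi|^2|y_0|^2}{d^2-1},\tag{5}$$
where $y_0\ne0$ is the traceless part of $y$.

For $\kappa\ne\lambda$, we have $\kappa+\zeta\prec\lambda+\zeta$ and $|\kappa+\zeta|<|\lambda+\zeta|$. So $\kappa+\zeta$ is a nontrivial convex combination of permutations of $\lambda+\zeta$, and $\theta_\kappa<\theta_\lambda=1$. This proves the first assertion.

Now let $\rho\in\Theta_\varepsilon$ and $x:=\lambda+\zeta$. An integer vector majorized by $x$ can be reached from $x$, up to order, by unit transfers from larger to smaller entries [17, Sec. 5.D]. Hence $\kappa+\zeta\prec x-\xi$ for some $\xi=e_i-e_j$ with $x_i\ge x_j+2$. The function $\ell(u):=\log\mathcal J(x-u\xi)$ is convex and symmetric about $(x_i-x_j)/2\ge1$. Therefore $\ell'(1)\le0$, and Taylor's theorem gives
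$$-\log\theta_\kappa\ge\ell(0)-\ell(1)\ge\tfrac12\ell''(u)\quad\text{for some }u\in[0,1].\tag{6}$$

Give $Y=UyU^\dagger$ the density proportional to $e^{\operatorname{Tr}(x-u\xi)Y}$. For a unitary $W$, define the random variable
$$h(W):=\operatorname{Tr}\xi WYW^\dagger-\mathbb E\operatorname{Tr}\xi Y,$$
so that $\Vert h(I)\Vert_{L^2}^2=\ell''(u)$. The vector $x-u\xi$ is nonnegative with sum at most $nd^2$, and $\Vert y\Vert\le1/\varepsilon$. Put $t:=\varepsilon/(4nd^2)$. If $\Vert W-I\Vert\le2t$, conjugation by $W$ changes the density by a factor at most $e$. For such $W$ we get $\Vert h(W)\Vert_{L^2}^2\le e\,\ell''(u)$.

Let $R,R'$ be Hermitian involutions. In each angle, $h(e^{i\phi R}e^{i\phi'R'})$ has the form $k(\phi)=a_0+a_1\cos2\phi+a_2\sin2\phi$. Every such function satisfies
$$k(\pi/2)=k(0)-\frac{2k(0)-k(t)-k(-t)}{2\sin^2t}.$$
Applying this in both angles gives
$$\Vert h(RR')\Vert_{L^2}^2\le16e\,\ell''(u)/\sin^8t.$$

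Two reflections carry $(e_i,e_j)$ to any orthonormal pair, up to phases. The bound therefore holds for $h(W)$ with every unitary $W$. Average over Haar $W$, and use (5) together with $2|y_0|^2\ge(y_1-y_d)^2\ge\varepsilon^2$. The result is
$$\ell''(u)\ge\frac{\varepsilon^2\sin^8t}{16e\,d^2}.$$
Inserting this into (6) proves the second assertion. ∎

### D. Purity gain under the instrument

Define
$$\gamma:=\frac1n\int g\,d\alpha\in[0,1],\qquad c_\lambda:=\frac{\gamma^2}{4n^2}.$$
By Lemma 4, $\gamma>0$ unless $\alpha$ is the point mass at $I/d$. Since $\Omega$ commutes with $B\otimes B$,
$$\sum_a\langle\psi|\tau\hat X_a|\psi\rangle^2=\langle B\psi\otimes B\psi|\Omega|B\psi\otimes B\psi\rangle=q_\psi^2\operatorname{Tr}N_{\psi_\rho}^2.\tag{7}$$
The squares on the left are complex squares, without absolute values.

**Lemma 5 (Purity gain).** For every unit vector $\psi\in V_\lambda$,
$$\int q_\psi\operatorname{Tr}N_{\psi_\rho}^2\,d\alpha\ \ge\ \operatorname{Tr}N_\psi^2+\gamma^2\delta(\psi).$$

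*Proof.* By (7), the left side is unchanged when $\psi$ is rotated. We may thus assume $N_\psi=\operatorname{diag}z$ with $z$ nonincreasing.

Fix $1\le k<d$, and let $H:=\hat P_k$, where $P_k$ projects onto the first $k$ coordinates. The eigenvalues of $H$, which we call levels, are integers between $0$ and $h:=\lambda_1+\dots+\lambda_k\le n$. Write $\Pi_s$, $\Pi_{>s}$ and $\Pi_{\le s}$ for its spectral projections. Let $l$ be the block-diagonal part of $b$ for the splitting $\mathbb C^k\oplus\mathbb C^{d-k}$. Expanding $b^{\otimes n}$ shows that $\pi(b)$ never lowers the level, and that $\Pi_s\pi(b)\Pi_s=\pi(l)\Pi_s$.

Put $A_s:=\int B^\dagger\Pi_{>s}B\,d\alpha$. The operator $I-A_s=\int B^\dagger\Pi_{\le s}B\,d\alpha$ is supported on levels at most $s$. Hence
$$A_s-\Pi_{>s}=\Pi_{\le s}A_s\Pi_{\le s}\ge0.$$
Conjugating $\rho$ by a diagonal unitary conjugates $b$ by the same unitary, so $A_s$ commutes with $H$. Keeping only the level-$s$ block gives
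$$A_s-\Pi_{>s}\ge\Pi_s(I-Q)\Pi_s,\qquad Q:=\int\frac{D_\lambda}{s_\lambda(\rho)}\,\pi(l^\dagger l)\,d\alpha.\tag{8}$$

The matrix $l^\dagger l$ is the direct sum of $\rho_{[k]}$ and its Schur complement in $\rho$, the latter being zero when $k\ge r$. It is therefore covariant under $U(k)\times U(d-k)$. Split $V_\lambda$ orthogonally into irreducible subspaces for this subgroup. Each lies in one level and is preserved by $\pi(l^\dagger l)$, so $Q$ acts on it as a scalar.

The highest-weight vector of such a subspace, of weight $\kappa$ say, is an eigenvector of $\pi(l)$ with eigenvalue $\prod_ab_{aa}^{\kappa_a}$. The scalar is thus $\int\theta_\kappa\,d\alpha$. On a level $s<h$ we have $\kappa\ne\lambda$, so (8) gives $A_s\ge\Pi_{>s}+n\gamma\Pi_s$. Summing over $0\le s<h$ yields
$$\int B^\dagger HB\,d\alpha\ \ge\ H+n\gamma(I-\Pi_h)\ \ge\ H+\gamma(hI-H).\tag{9}$$

Let $z'$ be the diagonal of $\int q_\psi N_{\psi_\rho}\,d\alpha$, and let $z'':=(1-\gamma)z+\gamma\lambda$. Both have sum $n$. By (9), every partial sum of $z'-z''$ is nonnegative. Since $z''$ is nonincreasing, Abel summation gives $\langle z'-z'',z''\rangle\ge0$, and so $|z'|\ge|z''|$. By Jensen's inequality, the left side of the lemma is at least $|z'|^2$. Finally,
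$$|z''|^2-|z|^2=2\gamma\langle z,\lambda-z\rangle+\gamma^2|\lambda-z|^2\ge\gamma^2\delta(\psi),$$
because $\langle z,\lambda-z\rangle\ge0$ and $\gamma\le1$. ∎

## IV. Global Optimization over Collective Measurements

### A. Pointwise information bound

**Proposition 6 (Information gain of an arbitrary effect).** For every unit vector $\psi\in V_\lambda$,
$$F(v)-F(\psi)\ge c_\lambda\,\delta(\psi).$$

When $\tau$ has rank one, the inequality $F(\psi)\le F(v)$ is the known Wehrl bound discussed in Section I.

*Proof.* If $\gamma=0$, then $F\equiv0$. Otherwise fix $0<c<c_\lambda$. For $u\ge0$, define the rotation-invariant function
$$G_u(\omega):=\int(q_\omega+u)\log(q_\omega+u)\,d\alpha-c\sum_a(\operatorname{Tr}\omega\hat X_a)^2.$$
For $u>0$ it is smooth on a neighbourhood of the states. Let $\psi$ maximize it over pure states.

Fix $a$ and put $Z:=\hat X_a-\langle\psi|\hat X_a|\psi\rangle$. Let $\omega_1(t)$ and $\omega_2(t)$ be the projections onto $e^{tZ}\psi$ and $e^{itZ}\psi$. At $t=0$,
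$$\omega_1'=\eta_a\psi^\dagger+\psi\eta_a^\dagger,\qquad\omega_2'=i(\eta_a\psi^\dagger-\psi\eta_a^\dagger),\qquad\omega_1''-\omega_2''=2(\chi\psi^\dagger+\psi\chi^\dagger),$$
where $\chi:=(Z^2-\langle\psi|Z^2|\psi\rangle)\psi$ is orthogonal to $\psi$. The last operator is tangent to the pure states, so the first derivative of $G_u$ vanishes on it.

The function $G_u\circ\omega_1$ is maximal at $0$, and $G_u\circ\omega_2$ is constant. Subtracting their second derivatives gives
$$G_u''(\omega_1',\omega_1')-G_u''(\omega_2',\omega_2')\le0.$$
For Hermitian $A$,
$$(\operatorname{Tr}A\omega_1')^2-(\operatorname{Tr}A\omega_2')^2=4\operatorname{Re}\langle\psi|A|\eta_a\rangle^2.$$
Also $\langle\psi|\hat X_b|\eta_a\rangle=\langle\eta_b|\eta_a\rangle$. Summing over $a$ and using (2), we obtain
$$\operatorname{Re}\sum_a\int\frac{\langle\psi|\tau|\eta_a\rangle^2}{q_\psi+u}\,d\alpha\le2c\sum_{a,b}\langle\eta_b|\eta_a\rangle^2\le4cn^2\delta(\psi).\tag{10}$$

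Let $u\downarrow0$ along a sequence for which the maximizers converge, and call the limit $\psi$. It maximizes $G_0$, because $G_u\to G_0$ uniformly. By Cauchy–Schwarz, the integrands in (10) are bounded in modulus by $D_\lambda\Vert\eta_a\Vert^2$. Since $q_\psi>0$ almost everywhere, dominated convergence gives (10) at $\psi$ with $u=0$.

Now expand $\eta_a$, and use $\int\tau\,d\alpha=I$ and (7). The left side of (10) becomes
$$\int q_\psi\operatorname{Tr}N_{\psi_\rho}^2\,d\alpha-\operatorname{Tr}N_\psi^2,$$
which is at least $\gamma^2\delta(\psi)$ by Lemma 5. As $4cn^2<\gamma^2$, we must have $\delta(\psi)=0$. By (1), the maximizer is coherent.

Thus $G_0(\psi')\le G_0(v)$ for every unit vector $\psi'$, which reads $F(v)-F(\psi')\ge c\,\delta(\psi')$. Let $c\uparrow c_\lambda$. ∎

### B. Pointwise entropy bound for many future copies

Let $*$ denote the state $I/D_\lambda$, so that $\alpha_*=\alpha$. For a state $\omega$ and for $\omega'\in\{v,*\}$, set
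$$e_m(\omega,\omega'):=D(\alpha_\omega\Vert\alpha_{\omega'})-D(\mu_\omega\Vert\mu_{\omega'}).$$

**Lemma 7 (Information retained by the future copies).** Both relative entropies are finite, $e_m\ge0$, and $e_m\to0$ as $m\to\infty$. If $\nu$ is supported on $\Theta_\varepsilon$, then
$$e_m(\omega,\omega')\le2u+\frac{u^2}4,\qquad u:=\frac{2n(d+1)}{\varepsilon\sqrt m}.$$

*Proof.* For a nonincreasing diagonal state $p$, the vector $v$ is a top eigenvector of $\tau(p)$. Its eigenvalue is at least one, since $\operatorname{Tr}\tau=D_\lambda$. Hence $q_v(UpU^\dagger)\ge|\langle v|\pi(U)|v\rangle|^2$. The right side is a nonzero real-analytic function on $U(d)$, so its logarithm is integrable. Together with $q_\omega\le D_\lambda$, this shows that the classical relative entropies are finite. Data processing gives $e_m\ge0$.

Measure each of the $m$ copies with the POVM $d\,\phi\phi^\dagger d\phi$, where $d\phi$ is uniform on unit vectors. Let $\bar\rho$ be the average of the matrices $(d+1)\phi\phi^\dagger-I$. Each has mean $\rho$ and Hilbert–Schmidt norm at most $d+1$, so
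$$\mathbb E\Vert\bar\rho-\rho\Vert_2\le(d+1)/\sqrt m.$$
If $\rho$ is drawn from $\alpha_\omega$, the law of $\bar\rho$ therefore converges weakly to $\alpha_\omega$, and likewise for $\omega'$. Data processing and weak lower semicontinuity of relative entropy give $e_m\to0$.

For the rate, let $\hat\rho$ be the Hilbert–Schmidt projection of $\bar\rho$ onto the convex set of states bounded below by $\varepsilon I$. Then $\Vert\hat\rho-\rho\Vert_2\le\Vert\bar\rho-\rho\Vert_2$. Any two states in this set satisfy $\rho'\le(1+\Vert\rho'-\rho\Vert_2/\varepsilon)\rho$. Taking $n$-th tensor powers shows that $f:=\log(q_\omega/q_{\omega'})$ is Lipschitz there, with constant $L:=2n/\varepsilon$.

Changing one outcome changes $\Vert\bar\rho-\rho\Vert_2$ by at most $\sqrt2(d+1)/m$. The bounded-differences inequality [18] then gives, for each $\rho$,
$$\log\mathbb E\,e^{L\Vert\bar\rho-\rho\Vert_2}\le u+u^2/4.$$
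By data processing, the variational formula for relative entropy, and $\int e^f\,d\alpha_{\omega'}=1$,
$$D(\mu_\omega\Vert\mu_{\omega'})\ge\mathbb E_\omega f(\hat\rho)-\log\mathbb E_{\omega'}e^{f(\hat\rho)}\ge D(\alpha_\omega\Vert\alpha_{\omega'})-u-(u+u^2/4).\qquad∎$$

Lemma 7 and Proposition 6 immediately give approximate optimality. Exact optimality requires an error term that vanishes as fast as $\delta(\psi)$ near the coherent vectors.

**Proposition 8 (Entropy of an arbitrary effect).** There are numbers $\beta_m\ge0$, tending to zero, such that every unit vector $\psi\in V_\lambda$ satisfies
$$S(\mu_\psi)-S(\mu_v)\ge(c_\lambda-\beta_m)\,\delta(\psi).$$
If $\nu$ is supported on $\Theta_\varepsilon$, then $\beta_m\le4u+u^2/2$, with $u$ as in Lemma 7.

*Proof.* In the following combination, the terms nonlinear in $\omega$ cancel:
$$e_m(\omega,v)+e_m(v,*)-e_m(\omega,*)=\int(q_v-q_\omega)\log q_v\,d\alpha-\operatorname{Tr}(\mu_v-\mu_\omega)(\log\mu_v-\log\mu_*).$$
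The logarithms are taken on the common support of $\mu_v$ and $\mu_*$, which contains that of $\mu_\omega$ by Lemma 7. The combination therefore equals $\operatorname{Tr}\omega C_m$ for a Hermitian operator $C_m$ on $V_\lambda$.

This operator commutes with the action of diagonal unitaries, and $\langle v|C_m|v\rangle=0$. Since the weight $\lambda$ has multiplicity one, $C_mv=0$. Let $\beta_m$ be the largest eigenvalue of $C_m$. Lemma 7 gives $\operatorname{Tr}\omega C_m\to0$ for every $\omega$, so $\beta_m\to0$ in this fixed finite-dimensional space. It also gives the stated bound on $\beta_m$.

The linear functional $\omega\mapsto\operatorname{Tr}\mu_\omega\log\mu_*$ is rotation invariant, hence constant on states. Consequently,
$$\begin{aligned}S(\mu_\psi)-S(\mu_v)&=D(\mu_v\Vert\mu_*)-D(\mu_\psi\Vert\mu_*)\\&=F(v)-F(\psi)-\langle\psi|C_m|\psi\rangle+e_m(\psi,v)\\&\ge c_\lambda\delta(\psi)-\beta_m\bigl(1-|\langle v|\psi\rangle|^2\bigr).\end{aligned}$$
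Rotate $\psi$ to maximize its overlap with $v$, and apply (1). ∎

### C. Pointwise majorization for qubits and pure states

Let $\Pi^{(j)}$ be the projection onto $\operatorname{Sym}^j\mathbb C^d$. The theorem of Lieb and Solovej [9] states that, for $k\le j$ and every state $\omega$ on $\operatorname{Sym}^k\mathbb C^d$,
$$\Pi^{(j)}(\omega\otimes I)\Pi^{(j)}\prec\Pi^{(j)}\bigl((e_1e_1^\dagger)^{\otimes k}\otimes I\bigr)\Pi^{(j)}.\tag{11}$$

**Proposition 9 (Every number of future copies).** Suppose that $d=2$, or that $\nu$ is the Haar prior on pure states. Then $\mu_\omega\prec\mu_v$ for all $m$, all $\lambda$ and all states $\omega$ on $V_\lambda$.

*Proof.* In both cases, every nonzero Schur–Weyl block of a tensor power of $\rho$ is a symmetric power of $\rho$ times a nonnegative function of its spectrum. So $\mu_\omega$ is a direct sum of operators
$$Y(\omega)=\int\operatorname{Tr}[\omega\operatorname{Sym}^{n'}\rho]\,\operatorname{Sym}^{m'}\rho\;d\nu',$$
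where $n'=\lambda_1-\lambda_2$ and $\nu'$ is a finite invariant measure independent of $\omega$.

Each relevant state has the form $aI+a'\phi\phi^\dagger$, with $a,a'\ge0$ and $\phi$ uniform given $(a,a')$. The average of $(\phi\phi^\dagger)^{\otimes j}$ is a positive multiple of $\Pi^{(j)}$. Expanding the tensor power thus shows that $\int\rho^{\otimes(n'+m')}d\nu'$ is a nonnegative combination of permutation operators.

Between two copies of $\Pi^{(n')}\otimes\Pi^{(m')}$, a permutation acts as the exchange of $k$ observed factors with $k$ future factors, for some $k$. With $\omega_k$ the $k$-particle marginal of $\omega$, it follows that
$$Y(\omega)=\sum_ka_k\,\Pi^{(m')}(\omega_k\otimes I)\Pi^{(m')},$$
where the $a_k\ge0$ do not depend on $\omega$. For pure states this expansion is Chiribella's [19].

For $\omega=v$, the $k$-th term is a nonnegative multiple of $\binom{\hat P_1}{k}$, where $\hat P_1$ is the occupation number of $e_1$. These terms are nondecreasing functions of a single operator. The sum of any fixed number of largest eigenvalues is therefore additive over them, whereas in general it is subadditive. Hence (11) gives $Y(\omega)\prec Y(v)$. Majorization is preserved by direct sums. ∎

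### D. Global optimality for information gain

**Theorem 10 (Accessible information).** For all $d$, all $n$ and every invariant prior, $K$ maximizes $I(\rho;X)$ over all POVMs on $n$ copies. The maximum is
$$\sum_\lambda f_\lambda D_\lambda\int\Delta_\lambda(\rho)\log\frac{\Delta_\lambda(\rho)}{\int\Delta_\lambda\,d\nu}\;\nu(d\rho).$$

*Proof.* Optimality follows from Lemma 2 and Proposition 6. The value is obtained from the likelihood $f_\lambda D_\lambda\Delta_\lambda(U^\dagger\rho U)$ and the invariance of $\nu$. ∎

**Remark 11 (Some non-invariant priors).** Fix an invertible matrix $A$. Draw $\rho$ from $\nu'\propto(\operatorname{Tr}A\rho A^\dagger)^n\nu$, and let the source emit $A\rho A^\dagger/\operatorname{Tr}A\rho A^\dagger$. Then $K$ still attains the accessible information.

Indeed, a refined outcome $(\lambda,\psi)$ now gives $\rho$ the posterior $\alpha_{\psi'}$, with $\psi'\propto\pi_\lambda(A^\dagger)\psi$. The mutual information of the refined outcome is
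$$\mathbb E\,D(\alpha^\lambda\Vert\nu)+\mathbb E\,F(\psi')-D(\nu'\Vert\nu).$$
Only the middle term depends on the POVM. By the QR decomposition, $\psi'$ is coherent whenever $\psi$ is, so Proposition 6 applies.

### E. Global Bayes and minimax optimality

**Theorem 12 (Global highest-weight optimality).** For all $d\ge2$, all $n\ge1$ and every unitarily invariant prior $\nu$, there is a finite $m_0$ with the following property. For every $m\ge m_0$, the minimum Bayes risk over all POVMs and all predictive rules is attained by $K$ together with the rule
$$(\lambda,U)\longmapsto U^{\otimes m}\mu^\lambda U^{\dagger\otimes m},\qquad\mu^\lambda:=\frac{\int\Delta_\lambda(\rho)\,\rho^{\otimes m}\,d\nu}{\int\Delta_\lambda(\rho)\,d\nu}.$$
The minimum equals
$$\sum_\lambda w_\lambda S(\mu^\lambda)-m\int S(\rho)\,d\nu.\tag{12}$$
Moreover:

- (a) If $\nu$ is supported on $\Theta_\varepsilon$, one may take $m_0=C(nd^2/\varepsilon)^{42}$, with $C$ an absolute constant.
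- (b) If $d=2$, or if $\nu$ is the Haar prior on pure states, one may take $m_0=1$.

*Proof.* By Lemma 1, the displayed rule is the Bayes rule for $K$, and its risk is (12). By Lemma 2, every POVM satisfies
$$R_m(M)-R_m(K)\ge\mathbb E\,[S(\mu_\psi)-S(\mu_v)].$$
The bracket vanishes on blocks with $D_\lambda=1$, where we set $c_\lambda=0$. It also vanishes on blocks where $\alpha^\lambda$ is the point mass at $I/d$. On each of the finitely many other blocks, $c_\lambda>0$. Choose $m_0$ so that $\beta_m\le c_\lambda/2$ on all of these for $m\ge m_0$. Proposition 8 then gives
$$R_m(M)-R_m(K)\ge\tfrac12\,\mathbb E\,[c_\lambda\delta(\psi)]\ge0.\tag{13}$$

In case (a), Lemma 4 gives $c_\lambda\ge\frac14c_0^2\varepsilon^{20}n^{-20}d^{-36}$ whenever $D_\lambda>1$. Proposition 8 gives $\beta_m\le10n(d+1)/(\varepsilon\sqrt m)$ as soon as $u\le1$. It therefore suffices that $m\ge Cn^{42}d^{74}\varepsilon^{-42}$.

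In case (b), the bracket is nonnegative for every $m$, by Proposition 9 and Schur concavity of the entropy. ∎

**Corollary 13 (Global minimax optimality).** Let $\Theta$ be a nonempty compact unitarily invariant set of states. Suppose that one of the following holds:

- $d=2$;
- $\Theta$ is the set of pure states;
- $\Theta\subseteq\Theta_\varepsilon$ and $m\ge C(nd^2/\varepsilon)^{42}$;
- $\Theta$ is a single orbit and $m\ge m_0$ for its invariant prior.

Then $K$, followed by a covariant rule, minimizes $\sup_{\rho\in\Theta}\mathbb E_\rho D(\rho^{\otimes m}\Vert\sigma(X))$ over all procedures.

*Proof.* In each case $K$ is Bayes optimal for every invariant prior on $\Theta$. Let $r^\star$ be the supremum of (12) over these priors. Every procedure has worst-case risk at least $r^\star$.

Consider the rules $(\lambda,U)\mapsto U^{\otimes m}\sigma_\lambda U^{\dagger\otimes m}$, which include all these Bayes rules. Their risk is constant on orbits, and it is convex and lower semicontinuous in $(\sigma_\lambda)$. For $0<t<1$, replacing each $\sigma_\lambda$ by $(1-t)\sigma_\lambda+tI/d^m$ raises the risk by at most $-\log(1-t)$, by operator monotonicity of the logarithm.

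The modified rules form a compact convex set on which the risk is finite and jointly continuous in the state and the rule. The minimax theorem [20] yields one with worst-case risk at most $r^\star-\log(1-t)$. Any limit point as $t\downarrow0$ has worst-case risk at most $r^\star$. ∎

### F. The pure-state value

For the Haar prior on pure states, only $\lambda=(n)$ occurs. Put $D_j:=\binom{j+d-1}{j}$. Then
$$\mu^{(n)}=\frac{D_n}{D_{n+m}}\langle e_1^{\otimes n}|\Pi^{(n+m)}|e_1^{\otimes n}\rangle.$$
On symmetric vectors with $k$ particles outside $e_1$, where $0\le k\le m$, its eigenvalue is
$$\frac{D_n}{D_{n+m}}\cdot\frac{\binom mk}{\binom{n+m}k},\qquad\text{with multiplicity }\binom{k+d-2}{k}.$$
For $m=1$, these are $(n+1)/(n+d)$ once and $1/(n+d)$ with multiplicity $d-1$. Thus (12) reduces to the risk found in [1].

## V. Discussion

In the model of [1], the predictive state is an affine function of the one-particle marginal of the effect. For mixed states and several future copies, that marginal no longer determines the prediction. Its purity still controls the optimization: the triangular instrument raises it on average, and this rules out every non-coherent maximizer of the information gain. Data processing then carries the conclusion to finite $m$ with no residual error.

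Inequality (13) also supplies an equality condition. Suppose that $\nu$ has no atom at $I/d$ and that $m$ is large enough for (13). Then, for an optimal POVM and almost every outcome $x$, the eigenvectors of $E_{x,\lambda}$ with nonzero eigenvalue are coherent in every block with $w_\lambda>0$. The prior affects the predictive rule and the threshold, but one measurement serves for all invariant priors.

The threshold is the main limitation. We have not tried to reduce the exponent in Theorem 12(a), and for general priors we prove only that $m_0$ is finite. We know of no invariant prior for which a threshold is actually needed. Removing it for $d\ge3$ would require an entropy inequality for $\mu_\psi$ that does not pass through the classical posterior.
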